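\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\mat}[4]{\bigl(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\bigr)}
\DeclareMathOperator{\Ortho}{Ortho}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
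\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ran}{ran}

\title[A Tenfold Way for Muon]{A Tenfold Way for Muon:\\ Matrix Manifolds on which the Polar Factor Is Tangent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Muon moves along the polar factor of the gradient. To do the same on a matrix manifold, one needs polar factors of tangent vectors to be tangent. This is equivalent to the singular value (SV) invariance on which Li et al.\ base intrinsic Muon (iMuon), and which they verify case by case. We ask which manifolds have this property. Suppose that the tangent spaces do not split into diagonal blocks and that some tangent vector has at least three distinct nonzero singular values. We prove that the manifold is then open in an affine space or in one of ten explicit families: the orthogonal, unitary, and compact symplectic groups and the seven other classical compact symmetric spaces. If an arbitrary point-dependent left-right preconditioner is allowed, the admissible manifolds are locally exactly the Cayley transforms of linear examples, so each carries a rational retraction. A splitting theorem handles several blocks. The number three is optimal: with one or two distinct singular values, examples can be built from an arbitrary smooth manifold.
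\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Muon~\cite{jordan,bernstein} replaces a gradient with compact SVD $H=U\Sigma V^\top$ by its polar factor $\Ortho(H)=UV^\top$, which solves the linear maximization oracle (LMO) over the spectral-norm ball. On a manifold the step must also be tangent, and this constraint usually invalidates the formula~\cite{modular,riemannion}. Li et al.~\cite{imuon} isolated a condition under which the formula survives. A subspace is \emph{singular value (SV) invariant} if the singular values of its elements can be reweighted without leaving it. When the tangent space has this property after scaling by the metric, their algorithm iMuon has a closed-form step.

SV invariance is a condition on one subspace. It is checked in~\cite{imuon} for the symmetric positive-definite (SPD) cone, for low-rank factors, and for the Grassmannian, and it fails for the Stiefel manifold and the spectral sphere. An optimizer needs it at \emph{every} point, where it becomes an overdetermined differential equation for the manifold. This leads to two questions.
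\begin{itemize}[leftmargin=0.3in]
\item \textbf{(Q1) Without preconditioning.} Which submanifolds of $\RR^{m\times n}$ have SV-invariant tangent spaces at all points?
\item \textbf{(Q2) With preconditioning.} Which further manifolds become available if tangent vectors may first be multiplied on the left and right by point-dependent positive-definite matrices?
\end{itemize}
To our knowledge, neither question has been posed before. The answers depend on the \emph{spectral rank}, the largest number of distinct nonzero singular values in an indecomposable block of the scaled tangent space. We make the following contributions.
\begin{itemize}[leftmargin=0.3in]
\item \textbf{Ten curved families (Theorems~\ref{thm:ten} and~\ref{thm:split}).} In spectral rank at least three, every solution of (Q1) is open in a block-diagonal product of affine spaces and of the manifolds in Table~\ref{tab:ten}. We do not assume homogeneity, completeness, or analyticity.
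\item \textbf{Preconditioning adds only Cayley transforms (Theorem~\ref{thm:cayley}).} In spectral rank at least three, every solution of (Q2) is, near each of its points $X$, the image of its tangent space under a map $\xi\mapsto X+\xi(I-N\xi)^{-1}$. Conversely, such maps send linear solutions to solutions.
\item \textbf{Sharp threshold (Proposition~\ref{prop:sharp}).} Both classifications fail in spectral ranks one and two, where the solutions depend on arbitrary functions.
\end{itemize}
Section~\ref{sec:apps} gives the resulting updates.

\section{Background and related work}\label{sec:setup}

We fix the setting in Section~\ref{subsec:lmo} and describe the closest earlier results in Section~\ref{subsec:related}.

\subsection{The intrinsic LMO}\label{subsec:lmo}
Throughout, $\M\subseteq\RR^{m\times n}$ is a connected smooth embedded submanifold of positive dimension. Orthogonality refers to the Frobenius inner product, and $\Pi_\V$ is the orthogonal projection onto a subspace $\V$. Smooth positive-definite fields $P_X,Q_X$ define the left-right metric $\tr(\xi^\top P_X\zeta Q_X)$ and the scaled tangent space $\Z_X=P_X^{1/2}(T_X\M)Q_X^{1/2}$. In the variable $Z=P_X^{1/2}\xi Q_X^{1/2}$, the intrinsic LMO for an objective $f$ and a unitarily invariant norm $\varphi$ is
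\begin{equation}\label{eq:lmo}
\max\{\inner{Z}{H}:Z\in\Z_X,\ \varphi(Z)\le\tau\},\qquad H=\Pi_{\Z_X}\bigl(P_X^{-1/2}\nabla f(X)\,Q_X^{-1/2}\bigr).
\end{equation}
A subspace $\V$ is \emph{SV-invariant} if $U\psi(\Sigma)V^\top\in\V$ for every compact SVD $U\Sigma V^\top\in\V$ and every function $\psi:(0,\infty)\to[0,\infty)$. It is \emph{$\varphi$-contractive} if $\Pi_\V$ does not increase $\varphi$. Either property of $\Z_X$ reduces~\eqref{eq:lmo} to the LMO without the subspace constraint~\cite{imuon}.

\subsection{Related work}\label{subsec:related}

\textbf{Muon on manifolds.} Existing work starts from a given manifold. Examples include an approximate step on the fixed-rank manifold~\cite{riemannion}, and iterative~\cite{modular} and exact~\cite{skewon} steps on the Stiefel manifold. We start from the update rule and solve for the manifold.

\textbf{Single subspaces.} Contractive projections on spaces of complex matrices are governed by Jordan triple systems~\cite{af,fr}. Proposition~\ref{prop:equiv} is an elementary real counterpart of these results. Lemma~\ref{lem:peirce} adapts the Peirce decomposition~\cite{loos} to real subspaces that are only known to be closed under cubes.

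\textbf{Submanifolds with prescribed tangent spaces.} Eschenburg~\cite{esch} studies submanifolds of a curved symmetric space whose tangent spaces are Lie triples. We borrow his observation that the triple product is then parallel. In irreducible higher rank he obtains intrinsic local symmetry, and he identifies the submanifold when one tangent space is known to belong to an extrinsically symmetric orbit. Our ambient space is flat and we assume no model. The manifolds of Table~\ref{tab:ten} occur in Ferus's classification of submanifolds with parallel second fundamental form~\cite{ferus}. That hypothesis involves third derivatives of the embedding, whereas ours involves only first derivatives. The list of ten is familiar from graded algebras~\cite{wall} and condensed matter physics~\cite{az}.

\textbf{Rigidity in Grassmannians.} The closest precursor of Theorem~\ref{thm:cayley} is the theory of Se-ashi~\cite{seashi} and of Doubrov, Machida, and Morimoto~\cite{dmm}; see also~\cite{mz,zhang}. They reduce rigidity to the vanishing of a Lie algebra cohomology group and compute this group for irreducible representations of simple Lie algebras. Our frame reduction follows their method, and the irreducible complex case of Theorem~\ref{thm:cayley} is essentially theirs. An SV-invariant subspace generally gives a reducible real representation with differently graded summands. Lemma~\ref{lem:prolong} proves the vanishing in this generality, and it is the source of the threshold three.

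\section{Classification of Muon manifolds}\label{sec:main}

We first record that the natural versions of the pointwise condition agree. We then answer (Q2) and use that answer to settle (Q1).

\subsection{The pointwise condition}

\begin{proposition}[Equivalent forms of SV invariance]\label{prop:equiv}
For a subspace $\V\subseteq\RR^{m\times n}$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\V$ is SV-invariant.
\item $xx^\top x\in\V$ for all $x\in\V$.
\item $\Ortho(x)\in\V$ for all $x\in\V$.
\item $\max\{\inner{z}{x}:z\in\V,\ \|z\|_2\le1\}=\|x\|_*$ for all $x\in\V$.
\item $\V$ is contractive for the Schatten $s$-norm for some $s\in[1,\infty]\setminus\{2\}$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:linear} for the proof. By (d), SV invariance is also necessary for the subspace constraint in the spectral LMO to be redundant for all gradients.

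\begin{definition}
$\M$ is a \emph{Muon manifold} if every $T_X\M$ is SV-invariant. It is a \emph{preconditioned Muon manifold} if it carries smooth fields $P_X,Q_X\succ0$ for which every $\Z_X$ is SV-invariant.
\end{definition}

In~\cite{imuon} the scaling is an operator on $T_X\M$, so it does not change this subspace. Muon manifolds are therefore exactly the embedded manifolds that satisfy the SV-invariance hypothesis of that paper, whatever the metric. The preconditioned class is larger because $P_X$ and $Q_X$ may move the subspace.

\begin{definition}
Matrices $x,y$ are \emph{disjoint} if $x^\top y=0$ and $xy^\top=0$. A nonzero SV-invariant subspace is \emph{irreducible} if it is not the sum of two nonzero mutually disjoint subspaces. Its \emph{spectral rank} is the largest number of distinct nonzero singular values of one of its elements.
\end{definition}

Every SV-invariant subspace is uniquely a sum of mutually disjoint irreducible ones, which we call its \emph{components}. They occupy separate diagonal blocks in suitable orthonormal bases. The number of components of $\Z_X$ and their spectral ranks are independent of $X$ (Lemma~\ref{lem:transport}), so we apply these terms to $\M$ itself. For example, $\RR^{m\times n}$ is irreducible of spectral rank $\min(m,n)$, and the $n\times n$ SPD cone is irreducible of spectral rank $n$.

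\subsection{With preconditioning: Cayley transforms}

\begin{theorem}[Cayley rigidity]\label{thm:cayley}
Let $\M$ be a preconditioned Muon manifold whose components all have spectral rank at least three. For every $X\in\M$ there is $N\in\RR^{n\times m}$ such that
\begin{equation}\label{eq:cayley}
\Phi(\xi)=X+\xi(I-N\xi)^{-1}
\end{equation}
maps a neighborhood of $0$ in $T_X\M$ diffeomorphically onto a neighborhood of $X$ in $\M$.

Conversely, let $\V$ be SV-invariant, let $L,R$ be invertible, and let $X,N$ be arbitrary. Then $\Phi$ maps a neighborhood of $0$ in $L\V R^{-1}$ onto a preconditioned Muon manifold.
\end{theorem}

See Appendix~\ref{app:cayley} for the proof. Although $P_X$ and $Q_X$ are arbitrary functions, the manifold is locally determined by one point, its tangent space, and one further matrix.

\subsection{Without preconditioning: ten families}

We identify complex and quaternionic matrices with the real matrices of the corresponding $\RR$-linear maps. The conjugate transpose $Y^*$ then becomes the real transpose.

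\begin{table}[ht]
\centering
\caption{The ten models. Each is a connected component of the set of $Y\in\KK^{d\times d}$ that satisfy $Y^*Y=I$ and the stated condition. The bar denotes entrywise conjugation.}
\label{tab:ten}
\begin{tabular}{llll}
\toprule
Condition & $\KK$ & Manifold & Spectral rank\\
\midrule
none & $\RR,\ \CC,\ \HH$ & $SO(d)$, $U(d)$, $Sp(d)$ & $\lfloor d/2\rfloor$, $d$, $d$\\
$Y^*=Y$ & $\RR,\ \CC,\ \HH$ & Grassmannian of $r$-planes in $\KK^d$ & $\min(r,d-r)$\\
$Y^*=-Y$ & $\RR$ ($d$ even) & $SO(d)/U(d/2)$ & $\lfloor d/4\rfloor$\\
$Y^*=-Y$ & $\HH$ & $Sp(d)/U(d)$ & $d$\\
$Y^*=\overline Y$ & $\CC$ & $U(d)/O(d)$ & $d$\\
$Y^*=-\overline Y$ & $\CC$ ($d$ even) & $U(d)/Sp(d/2)$ & $d/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Tenfold classification]\label{thm:ten}
Let $\M$ be an irreducible Muon manifold of spectral rank at least three. Then $\M$ is an open subset of a translate of an SV-invariant subspace, or an open subset of
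\begin{equation}\label{eq:model}
\bigl\{C+\rho\,U_1\diag(\underbrace{Y,\dots,Y}_{k},\underbrace{Y^*,\dots,Y^*}_{l},0)\,U_2^\top:\ Y\in\mathcal Y\bigr\}.
\end{equation}
Here $\mathcal Y$ is a model from Table~\ref{tab:ten}, $C\in\RR^{m\times n}$, $\rho>0$, $U_1\in O(m)$, $U_2\in O(n)$, and $k+l\ge1$. The zero block may be rectangular or absent. Conversely, all these sets are Muon manifolds.
\end{theorem}

See Appendix~\ref{app:ten} for the proof. In particular, if $\M$ is curved, then after a translation all its points have the same nonzero singular value. A curved manifold that is compatible with orthogonalized \emph{updates} must consist of orthogonalized \emph{weights}.

\begin{theorem}[Splitting]\label{thm:split}
Let $\M$ be any Muon manifold and let $X\in\M$. Write $T_X\M=\V_0\oplus\V_1\oplus\dots\oplus\V_k$, where $\V_0$ is the sum of the components of spectral rank one and $\V_1,\dots,\V_k$ are the other components. Near $X$, after a translation and orthogonal changes of the row and column bases,
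\[
\M=\{\diag(X_0,\dots,X_k):X_i\in\M_i\},
\]
where $\M_i$ is a Muon manifold with tangent space $\V_i$, or a point if $\V_i=0$.
\end{theorem}

\begin{corollary}\label{cor:compact}
A Muon manifold whose components all have spectral rank at least three is open in a block-diagonal product of the manifolds of Theorem~\ref{thm:ten}, up to translation and orthogonal changes of bases. If it is compact, it is the whole product and every factor has the form~\eqref{eq:model}.
\end{corollary}

Both statements are proved in Appendix~\ref{app:split}.

\subsection{Sharpness of the threshold}

\begin{proposition}\label{prop:sharp}
Let $\mathcal N\subseteq\RR^a$ be any connected smooth submanifold of dimension at least two. Let $\gamma$ be a Clifford representation, that is, a linear map from $\RR^a$ to symmetric matrices with $\gamma(u)^2=|u|^2I$. Then $\mathcal N\subseteq\RR^{a\times1}$ and $\{tI+\gamma(u):t\in\RR,\ u\in\mathcal N\}$ are irreducible Muon manifolds of spectral ranks one and two, respectively.
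\end{proposition}

See Appendix~\ref{app:linear} for the proof. The manifolds in Theorems~\ref{thm:cayley} and~\ref{thm:ten} are real analytic, while $\mathcal N$ need not be. Hence neither theorem extends to a lower spectral rank.

\section{Application to iMuon updates}\label{sec:apps}

\textbf{The ten models.} Each model is a component of the set of orthogonal matrices in a real subspace $\W$ that is closed under $(x,y)\mapsto xy^\top x$. For $X$ in the model, $y\mapsto Xy^\top X$ is an orthogonal involution of $\W$, and
\begin{equation}\label{eq:tangent}
T_X\mathcal Y=\{x\in\W:X^\top x+x^\top X=0\}
\end{equation}
is its $(-1)$-eigenspace. One inclusion in~\eqref{eq:tangent} follows by differentiation. For the other, take $x$ in the right-hand side. The matrices $y_j=X(X^\top x)^j$ satisfy $y_{j+2}=x(Xy_j^\top X)^\top x$, so they lie in $\W$, and the curve $X\exp(tX^\top x)$ stays in $\mathcal Y$.

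With $G=\Pi_\W\nabla f(X)$ and $\tau=1$, spectral iMuon therefore takes the same form on all ten families:
\[
\xi^*=\Ortho(G-XG^\top X),\qquad X_+=X-\sin\eta\;\xi^*-(1-\cos\eta)\,X(\xi^*)^\top\xi^*.
\]
The second formula is the Rodrigues formula for the geodesic step $X\exp(-\eta\Omega)$, where $\Omega=X^\top\xi^*$ satisfies $\Omega^3=-\Omega$. One polar factor thus gives both the direction and the exact geodesic. This covers, for instance, the symmetric unitary matrices used to design reconfigurable surfaces~\cite{bdris}. By Corollary~\ref{cor:compact}, there are no other compact building blocks in spectral rank at least three.

\textbf{Preconditioned examples.} Suppose that $T_X\M=L_X\V R_X^{-1}$ with $\V$ SV-invariant and $L_X,R_X$ smooth and invertible. Set
\begin{equation}\label{eq:precond}
P_X=(L_XL_X^\top)^{-1},\qquad Q_X=R_XR_X^\top.
\end{equation}
Then $P_X^{1/2}L_X$ and $R_X^{-1}Q_X^{1/2}$ are orthogonal, so $\Z_X$ is SV-invariant. The spectral LMO is solved by $\xi^*=\tau L_X\Ortho\bigl(\Pi_\V(L_X^\top\nabla f(X)R_X^{-\top})\bigr)R_X^{-1}$. The real symplectic group and the indefinite orthogonal groups are examples, with $L_X=X$, $R_X=I$, and $\V$ the Lie algebra. For them,~\eqref{eq:cayley} with $N=\frac12X^{-1}$ is the usual Cayley retraction. Theorem~\ref{thm:cayley} shows that such a retraction must exist whenever a left-right preconditioner makes the spectral step exact in this way, provided the spectral ranks are at least three.

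\section{Conclusion}
Requiring SV invariance at every point is highly restrictive once three distinct singular values are present. The only solutions are products of flat pieces and ten families of symmetric spaces, and left-right preconditioning enlarges this class exactly to the Cayley transforms of linear examples. Other manifolds need a relaxation, a lift, or a different solution method. Appendix~\ref{app:limits} describes what the classification leaves out.

\appendix

\section{Limitations}\label{app:limits}
We treat embedded manifolds, and not horizontal distributions of quotient manifolds. We show that spectral ranks one and two are flexible, but we do not describe all their solutions. Contractivity is considered only for Schatten norms, including the spectral and nuclear norms. Finally, the results concern the case in which the subspace constraint in~\eqref{eq:lmo} is redundant. They do not exclude other closed forms, such as the Stiefel step of~\cite{skewon}, which lifts the problem to a larger space.

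\section{Proofs of Main Results}

\subsection*{Notation}
Unless stated otherwise, we identify $x\in\RR^{m\times n}$ with its symmetric dilation $\mat{0}{x}{x^\top}{0}$. Then $xy^\top x$ becomes $xyx$, and disjointness becomes $xy=0$. The derivative of the cube map at $x$ is the self-adjoint operator
\[
S_xy=x^2y+xyx+yx^2.
\]
A subspace $\V$ that is closed under cubes is invariant under $S_x$ for $x\in\V$. By polarization, it also contains the fully symmetrized product of any three of its elements. A \emph{tripotent} is an element with $e^3=e$, so that $e^2$ is an orthogonal projection. The \emph{support} of $\V$ is the sum of the ranges of its elements in $\RR^{m+n}$.

\subsection{Proofs of Propositions~\ref{prop:equiv} and~\ref{prop:sharp}}\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Write $x=\sum_k\sigma_kf_k$ with $\sigma_1>\sigma_2>\dots>0$ and disjoint nonzero tripotents $f_k$. Condition (a) says that $x\in\V$ implies $f_k\in\V$ for all $k$. Thus (a) implies (b) and (c), and (c) implies (d) by norm duality. If (b) holds, the identity $S_xx^{2j+1}=3x^{2j+3}$ puts all odd powers of $x$ in $\V$, and interpolation gives (a).

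Assume (d). Given a matrix $w$, let $z$ be a maximizer for $x=\Pi_\V w$. Then $\|x\|_*=\inner{z}{x}=\inner{z}{w}\le\|w\|_*$, which is (e) with $s=1$.

Assume (e). Since $\Pi_\V$ is self-adjoint, it is also contractive for the conjugate exponent, so we may take $s>2$. If $s=\infty$, then $\Pi_\V$ is contractive for each Ky Fan norm $\|w\|_{(k)}=\min\{\|a\|_*+k\|b\|_2:w=a+b\}$, and hence for $s=4$ by Ky Fan dominance. So let $2<s<\infty$. Each $x\in\V$ minimizes the Schatten $s$-norm on $x+\V^\perp$. The gradient of this norm therefore lies in $\V$, that is, $\sum_k\sigma_k^{s-1}f_k\in\V$. Iterating this map and normalizing gives $f_1\in\V$ in the limit. Subtracting $\sigma_1f_1$ and repeating gives (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The claim for column vectors is immediate. In the second case, a tangent space consists of the square matrices $tI+\gamma(v)$ with $v\in T_u\mathcal N$. It is closed under cubes, and the singular values are $\bigl|t\pm|v|\bigr|$. A disjoint decomposition would split $I$ into two nontrivial projections that belong to this space and commute with it. Its nontrivial projections are $\frac12(I+\gamma(v))$ with $|v|=1$. These do not commute with $\gamma(v')$ when $0\ne v'\perp v$.
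\end{proof}

\subsection{Structure of SV-invariant subspaces}

Let $\V$ be SV-invariant. A nonzero tripotent of $\V$ is \emph{minimal} if it is not the sum of two disjoint nonzero tripotents of $\V$. A \emph{frame} is a maximal family of disjoint minimal tripotents. Every element of $\V$ lies in the span of a frame, and the spectral rank is the largest number of disjoint nonzero tripotents.

In a disjoint decomposition of $\V$, each summand is closed under cubes and each minimal tripotent lies in one summand. Any two such decompositions thus have a common refinement. This proves that the components are unique.

\begin{lemma}\label{lem:peirce}
Let $\V$ be irreducible of spectral rank at least two, and let $e_1\in\V$ be a minimal tripotent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are a minimal tripotent $e_2$ disjoint from $e_1$ and an element $z\in\V$ with $z^2=e_1^2+e_2^2$ and $ze_1=e_2z$.
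\item $xyx\in\V$ for all $x,y\in\V$.
\item The support of $\V$ is spanned by the ranges of $e_1$ and of the elements of $\V$ disjoint from $e_1$.
\item A $\V$-invariant subspace of $\RR^{m+n}$ that contains $\ran e_1$ contains the support of $\V$.
\item A linear map on $\V$ that preserves the product $xyx$ is zero or injective.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Block decomposition.} Extend $e_1$ to a frame $e_1,\dots,e_r$. Put $e=\sum_ie_i$, $p_i=e_i^2$, and $p_0=I-e^2$. Let $E_{ij}$ be the space of matrices $p_iyp_j+p_jyp_i$ with $y$ symmetric. For $i,j\ge1$, let $E_{ij}^\pm$ be its eigenspaces for $y\mapsto eye$. Put $F_i=E_{ii}^-\oplus E_{i0}$. For $x=\sum_it_ie_i$, the operator $S_x$ acts by
\[
t_i^2\pm t_it_j+t_j^2\ \text{ on }E_{ij}^\pm\ (i<j),\qquad 3t_i^2\ \text{ on }E_{ii}^+,\qquad t_i^2\ \text{ on }F_i,\qquad 0\ \text{ on }E_{00}.
\]
These numbers are distinct for generic $t$, so $\V$ is the sum of its intersections with these spaces. Maximality of the frame gives $\V\cap E_{00}=0$. An element $y\in\V\cap E_{ii}^+$ commutes with $e_i$, so for small $\varepsilon$ the spectral tripotents of $e_i+\varepsilon y$ sum to $e_i$. Minimality then gives
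\begin{equation}\label{eq:minimal}
\V\cap E_{ii}^+=\RR e_i.
\end{equation}

\emph{Step 2: $r\ge2$.} If $r=1$, then $S_{e_1}$ has on $\V$ the simple eigenvalue $3$ and otherwise only the eigenvalue $1$. For $x=\sum_k\sigma_kf_k\in\V$ near $e_1$, each $\sigma_k$ is near $0$ or $1$, and $S_xf_k=3\sigma_k^2f_k$. By continuity of eigenvalues, the sum has just one term. Thus $x$ and $x^3$ are linearly dependent on an open subset of $\V$, and hence everywhere. This would mean that the spectral rank is one.

\emph{Step 3: Links.} Call distinct $i,j\ge1$ \emph{linked} if $\V\cap E_{ij}\ne0$. After changing the sign of $e_j$ if necessary, choose $0\ne z\in\V\cap E_{ij}^+$. Then $ze_i=e_jz$ and $S_ze_i=2z^2e_i+z^2e_j$. The two terms lie in $E_{ii}^+$ and $E_{jj}^+$, so~\eqref{eq:minimal} gives $z^2=ap_i+bp_j$. Since $z^2$ commutes with $z$, we have $a=b$. We normalize to $z^2=p_i+p_j$ and call $z$ a link.

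Suppose that $i,j$ are not linked, and take $y\in\V\cap F_i$ and $y'\in\V\cap F_j$. Then $yy'=p_iyy'p_j$. The symmetrized product of $e_i,y,y'$ is $e_iyy'+y'ye_i\in\V\cap E_{ij}=0$, so $yy'=0$. A partition of the indices with no links between its parts would therefore split $\V$ into disjoint subspaces. Hence the graph of links is connected, and (i) follows.

\emph{Step 4: The remaining claims.} Let $a+b\in\V\cap F_i$ with $a\in E_{ii}^-$ and $b\in E_{i0}$, and let $z$ link $i$ to $j$. Then $S_z(a+b)=2a+b+zaz$ with $zaz\in E_{jj}$. Thus $2a+b\in\V$, so $a,b\in\V$. Consequently $\V$ is the sum of its intersections with the spaces $E_{ij}^\pm$, $E_{ii}^\pm$, and $E_{i0}$. For $x$ in the span of the frame, $y\mapsto xyx$ is scalar on each of them. The frame was arbitrary, so (ii) holds.

The support is spanned by the spaces $\ran p_i$ ($i\ge1$) and $b(\ran p_i)$ with $b\in\V\cap E_{i0}$. A link maps $\ran p_i$ onto $\ran p_j$, which proves (iv). For (iii), only $b\in\V\cap E_{10}$ needs attention. With $z$ as in (i), the element $b'=ze_1b+be_1z$ lies in $\V$ by (ii). It is disjoint from $e_1$, and $b'(\ran p_2)=b(\ran p_1)$.

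Finally, the kernel in (v) contains $xyw+wyx$ whenever it contains one of $x,y,w$. If nonzero, it contains a nonzero tripotent, and hence a minimal one. Through links it then contains a whole frame and its sum $e$. Since $y\mapsto e^2y+ye^2$ is invertible on $\V$, the kernel is $\V$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $(\Z_X)_{X\in\M}$ be a smooth family of SV-invariant subspaces. Split the derivative of a section $x$ along $w$ as $\nabla_wx+D_wx\in\Z_X\oplus\Z_X^\perp$. Then the linear map $D=D_w$ satisfies
\begin{equation}\label{eq:der}
D(x^3)=S_x(Dx).
\end{equation}
For disjoint tripotents $e,f\in\Z_X$ and $p=e^2$, it follows that
\begin{equation}\label{eq:der2}
(I-p)(De)(I-p)=0,\qquad p(De)p=-e(De)e,\qquad p\,Df=-e(De)f.
\end{equation}
Parallel transport for $\nabla$ preserves components and their spectral ranks. If these ranks are all at least two, it also preserves the product $xyx$.
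\end{lemma}

\begin{proof}
The derivative of $x^3$ is $S_x(\nabla_wx+D_wx)$, and $S_x$ preserves both $\Z_X$ and $\Z_X^\perp$. This gives~\eqref{eq:der} and shows that parallel transport preserves cubes. The first two identities in~\eqref{eq:der2} are the diagonal blocks of $De=S_e(De)$. The coefficient of $t$ in~\eqref{eq:der} at $x=e+tf$ gives $S_e(Df)+e(De)f+f(De)e=0$. Multiply this on the left by $p$ and use $p(Df)p=0$, which follows from the first identity for $f$. This yields the third identity.

Tripotents $e,f$ are disjoint exactly when $S_ef=0$. Thus parallel transport preserves disjointness of tripotents, and with it components and spectral ranks. If all ranks are at least two, Lemma~\ref{lem:peirce}(ii) shows that $\tr(x_1x_2x_3x_4)=0$ whenever three arguments lie in $\Z_X$ and one lies in $\Z_X^\perp$. This four-linear form is therefore parallel. The inner product is parallel too, and together they determine $xyx$.
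\end{proof}

\subsection{Proof of Theorem~\ref{thm:cayley}}\label{app:cayley}

In this subsection matrices are not dilated. Let $\V\subseteq\RR^{m\times n}$ be SV-invariant with all components of spectral rank at least three. Grade $\gl=\RR^{(m+n)\times(m+n)}$ by giving degree $-1$ to the upper right block, degree $0$ to the diagonal blocks, and degree $1$ to the lower left block. Put $x^-=\mat{0}{x}{0}{0}$ and $x^+=(x^-)^\top$. Since $[[x^-,y^+],z^-]=(xy^\top z+zy^\top x)^-$, Lemma~\ref{lem:peirce}(ii) shows that
\[
\g=\g(\V)=\V^-\oplus[\V^-,\V^+]\oplus\V^+
\]
is a graded subalgebra. This is the Tits--Kantor--Koecher algebra of $\V$.

The algebra $\g$ is closed under transposition, so it is reductive. It is generated by the $\mathfrak{sl}_2$-triples $(e^+,[e^+,e^-],e^-)$ of nonzero tripotents, so it is semisimple. Its ideals are graded and stable under the Cartan involution $a\mapsto-a^\top$. Moreover, $[x^-,y^+]=0$ exactly when $x,y$ are disjoint. Hence the simple ideals of $\g$ are the algebras $\g(\V')$ of the components $\V'$.

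The space $(\V^\perp)^-$ is invariant under $\g_0$ and commutes with $\V^-$. The $\g$-submodule of $\gl$ that it generates is therefore
\[
\Gamma=\Gamma_{-1}\oplus\Gamma_0\oplus\Gamma_1,\qquad \Gamma_{-1}=(\V^\perp)^-,\quad\Gamma_{j+1}=[\V^+,\Gamma_j].
\]
Its orthogonal complement $\mathfrak s$ is the largest submodule contained in $\V^-\oplus\gl_0\oplus\gl_1$. Thus $\mathfrak s=\g\oplus\mathfrak n$, where $\mathfrak n=\mathfrak s\cap\g^\perp\subseteq\gl_0\oplus\gl_1$. The submodule $[\mathfrak n,\mathfrak n]$ also lies in $\gl_0\oplus\gl_1$, and hence in $\mathfrak s$. So $\mathfrak s$ is a graded subalgebra with $\mathfrak s_{-1}=\V^-$.

\begin{lemma}\label{lem:prolong}
Let $\phi:\V\to\Gamma_j$ be linear with $[y^-,\phi(x)]=[x^-,\phi(y)]$ for all $x,y\in\V$. If $j=0$, then $\phi(x)=[x^-,\mu]$ for a unique $\mu\in\Gamma_1$. If $j=1$, then $\phi=0$.
\end{lemma}

\begin{proof}
Let $\Sym(\V)$ denote the symmetric algebra, and let $K=\bigoplus_kK_k$ be the kernel of the surjection
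\[
\Sym(\V)\otimes\Gamma_{-1}\to\Gamma,\qquad x_1\cdots x_k\otimes u\mapsto[x_1^+,[\dots,[x_k^+,u]]].
\]
We first show that $K$ is generated by $K_1$ over $\Sym(\V)$. For this we may complexify.

\emph{Step 1: Reduction to lowest weight vectors.} Choose a Cartan subalgebra in $\g_0$ and positive roots such that each simple root has degree $0$ or $1$. Decompose $\Gamma_{-1}$ into irreducible $\g_0$-modules $W$. A lowest weight vector $v$ of $W$ is a lowest weight vector for $\g$. It generates an irreducible module $\Gamma^W$ whose part of degree $-1$ is $W$. The sum of the $\Gamma^W$ is direct, because a nonzero module of relations would contain a linear relation among the vectors $v$.

Let $-\lambda$ be the weight of $v$, and let $a_\alpha$ be a root vector for each simple root $\alpha$. The irreducible module is the quotient of the lowest weight Verma module by the submodule generated by the vectors $a_\alpha^{\lambda(\alpha^\vee)+1}v$, and these vectors are annihilated by all negative root vectors~\cite[\S21.4]{hum}. The induced module $\Sym(\V)\otimes W$ is an intermediate quotient, in which the generators with $\alpha$ of degree $0$ already vanish. By the Poincar\'e--Birkhoff--Witt theorem, the kernel of $\Sym(\V)\otimes W\to\Gamma^W$ is thus generated over $\Sym(\V)$ in the polynomial degrees $\lambda(\alpha^\vee)+1$, where $\alpha$ has degree $1$. It suffices to show that $[a_\alpha,v]=0$ for each such $\alpha$, since this means $\lambda(\alpha^\vee)=0$.

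\emph{Step 2: Three disjoint tripotents.} Let $\mathfrak a$ be the complex simple ideal containing $a_\alpha$. It lies in the complexification of $\g(\V')$ for some component $\V'$. The real algebra $\g(\V')$ is simple, so it projects injectively to $\mathfrak a$. Three disjoint nonzero tripotents of $\V'$ therefore give three commuting $\mathfrak{sl}_2$-triples in $\mathfrak a$, with nonzero raising elements $y_1,y_2,y_3\in\mathfrak a_1$.

Let $u\in W$ be a common eigenvector of their semisimple elements. It is a lowest weight vector for the sum of the three copies of $\mathfrak{sl}_2$. If all three $[y_i,u]$ were nonzero, then $[y_1,[y_2,[y_3,u]]]$ would be a nonzero element of degree $2$ in $\gl$, which is impossible. Hence the projective variety
\[
\{(\CC y,\CC u)\in\mathbb P(\mathfrak a_1)\times\mathbb P(W):[y,u]=0\}
\]
is nonempty. It is invariant under the negative Borel subgroup of the Levi group with Lie algebra $\g_0$. By Borel's theorem, a connected solvable algebraic group acting on a nonempty projective variety has a fixed point. Both $\mathfrak a_1$ and $W$ are irreducible $\g_0$-modules, with lowest weight vectors $a_\alpha$ and $v$. The fixed point is therefore $(\CC a_\alpha,\CC v)$, and $[a_\alpha,v]=0$.

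\emph{Step 3: Dualization.} We return to real scalars. The adjoint of $[x^+,\cdot\,]$ is $[x^-,\cdot\,]$. If $j=0$, the hypothesis makes
\[
xy\otimes u\mapsto\inner{\phi(x)}{[y^+,u]}
\]
a well-defined functional on $\Sym^2(\V)\otimes\Gamma_{-1}$. It vanishes on $\V K_1=K_2$, so it equals $\inner{\mu}{[x^+,[y^+,u]]}$ for a unique $\mu\in\Gamma_1$. Since the elements $[y^+,u]$ span $\Gamma_0$, this is equivalent to $\phi(x)=[x^-,\mu]$.

If $j=1$, then $xyz\otimes u\mapsto\inner{\phi(x)}{[y^+,[z^+,u]]}$ is likewise well defined and vanishes on $\V K_2=K_3$. As $\gl$ has no part of degree $2$, the space $K_3$ is all of $\Sym^3(\V)\otimes\Gamma_{-1}$. Hence $\phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cayley}]
Fix $X_0\in\M$, put $\V=\Z_{X_0}$, and work in a small coordinate ball around $X_0$.

\emph{Step 1: A constant model.} By Lemma~\ref{lem:transport}, radial parallel transport $\V\to\Z_X$ preserves $xy^\top x$. Since $\g$ has no center, $\g_0$ acts faithfully on $\V^-\oplus\V^+$, and the same holds for $\g(\Z_X)$. The transport therefore extends to a graded isomorphism $\pi_X:\g\to\g(\Z_X)$ that depends smoothly on $X$.

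Representations of a semisimple Lie algebra in a connected continuous family are equivalent. Hence the matrices $A$ with $\pi_X(a)A=Aa$ for all $a\in\g$ form spaces of constant dimension, and so a smooth vector bundle. Choose a section equal to $I$ at $X_0$. Its block-diagonal part $\diag(A',A'')$ is again an intertwiner and is invertible near $X_0$. Thus $\Z_X=A'\V(A'')^{-1}$. Absorbing $P_X$ and $Q_X$ gives $T_X\M=L_X\V R_X^{-1}$ with smooth invertible $L_X,R_X$.

\emph{Step 2: Frame reduction.} Define
\[
F=\begin{pmatrix}L_X&XR_X\\0&R_X\end{pmatrix},\qquad\omega=F^{-1}dF.
\]
The part of $\omega$ of degree $-1$ is $\theta^-$, where $\theta=L_X^{-1}\,dX\,R_X$ maps $T_X\M$ isomorphically onto $\V$. Write $\omega_j^\Gamma$ for the $\Gamma_j$-component of $\omega$ in $\gl=\mathfrak s\oplus\Gamma$. The $\Gamma_{-1}$-component of the Maurer--Cartan equation $d\omega(a,b)+[\omega(a),\omega(b)]=0$ says that $\omega_0^\Gamma\circ\theta^{-1}$ satisfies the hypothesis of Lemma~\ref{lem:prolong}. So $\omega_0^\Gamma=[\theta^-,\mu]$ for a smooth $\Gamma_1$-valued function $\mu$.

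Replace $F$ by $F(I-\mu)$. This preserves $\theta$ and adds $[\mu,\theta^-]$ to the part of degree $0$, so now $\omega_0^\Gamma=0$. Since $\mathfrak s$ is a subalgebra, the $\Gamma_0$-component of the Maurer--Cartan equation says that $\omega_1^\Gamma\circ\theta^{-1}$ satisfies the hypothesis of Lemma~\ref{lem:prolong}. Hence $\omega_1^\Gamma=0$, and $\omega$ takes values in $\mathfrak s$.

\emph{Step 3: Integration.} It follows that $F(X_0)^{-1}F$ is a smooth map into the connected Lie subgroup with Lie algebra $\mathfrak s$. Near $X_0$ it can thus be written as $(I+y^-)B$, with $y\in\V$ small and $B$ block lower triangular. Block lower triangular matrices preserve the column span of $\binom{0}{I}$, and $F(X)$ sends this span to that of $\binom{X}{I}$. Let $\mu_0$ be the lower left block of $\mu(X_0)$, and write $L=L_{X_0}$ and $R=R_{X_0}$. Applying $F(X_0)$ to $\binom{y}{I}$ gives
\[
X=X_0+Ly(I-\mu_0y)^{-1}R^{-1}.
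\]
This is~\eqref{eq:cayley} with $\xi=LyR^{-1}$ and $N=R\mu_0L^{-1}$. The map $\Phi$ is an embedding near $0$ and the dimensions agree, which proves the first claim.

\emph{Step 4: The converse.} The derivative of $\Phi$ at $\xi$ is $\zeta\mapsto(I-\xi N)^{-1}\zeta(I-N\xi)^{-1}$. The tangent spaces of the image therefore have the form $L_X\V R_X^{-1}$ with smooth factors, and~\eqref{eq:precond} gives the preconditioner.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ten}}\label{app:ten}

\begin{proof}
The space~\eqref{eq:tangent} is the intersection of two spaces that are closed under $x\mapsto xx^\top x$. The operations in~\eqref{eq:model} preserve this property, which proves the converse statement.

For the classification, we first work near a point $X_0\in\M$. The matrix $\xi(I-N\xi)^{-1}=(I-\xi N)^{-1}\xi$ has the same row and column spaces as $\xi$. By Theorem~\ref{thm:cayley}, we may therefore translate, change bases, and delete zero rows and columns so that $T_{X_0}\M$ has full support. The same then holds nearby. We use dilations in Steps 1--3. Write $\V=T_X\M$ and $x\circ y=\frac12(xy+yx)$, and let $h$ be the second fundamental form for the Frobenius metric.

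\emph{Step 1: The second fundamental form.} By~\eqref{eq:cayley}, $h(x,x)$ is the normal part of $xax$, where $a$ is the dilation of $2N^\top$. The map $y\mapsto xyx$ is self-adjoint and preserves $\V$. Hence $h(x,x)=x\nu x$, where $\nu$ is the normal part of $a$.

Let $e\in\V$ be a minimal tripotent and $p=e^2$. Applying~\eqref{eq:der2} to $D=h(e,\cdot)$ gives $e\nu e=-p\nu p$, and $e\nu f=0$ for every tripotent $f\in\V$ disjoint from $e$. By Lemma~\ref{lem:peirce}(iii), the second identity gives $p\nu(I-p)=0$. The first then gives $e\nu=-\nu e$. Minimal tripotents span $\V$, so
\begin{equation}\label{eq:h}
\nu x=-x\nu,\qquad h(x,y)=-\nu\,(x\circ y)\qquad(x,y\in\V).
\end{equation}
For a local basis $v_i$ of tangent fields, $\nu=-\bigl(\sum_ih(v_i,v_i)\bigr)\bigl(\sum_iv_i^2\bigr)^{-1}$. Thus $\nu$ is smooth in $X$.

\emph{Step 2: The Gauss and Codazzi equations.} Differentiating the first identity in~\eqref{eq:h} along $w\in\V$ shows that
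\[
\kappa(w):=d\nu(w)-\nu^2w
\]
anticommutes with $\V$. For tangent fields, put $h'(w,x,y)=d(h(x,y))(w)-h(\nabla_wx,y)-h(x,\nabla_wy)$. From~\eqref{eq:h} we obtain
\begin{align*}
h'(w,x,y)&=-d\nu(w)(x\circ y)-\nu\bigl(h(w,x)\circ y+x\circ h(w,y)\bigr)\\
&=-\kappa(w)(x\circ y)-\tfrac14\nu^2(wxy+yxw+wyx+xyw).
\end{align*}
The ambient space is flat, so the curvature tensor of $\M$ is $\mathcal R(w,x)y=h'(x,w,y)-h'(w,x,y)$. Therefore
\begin{equation}\label{eq:gauss}
\mathcal R(w,x)y-\tfrac14\nu^2[[w,x],y]=\kappa(w)(x\circ y)-\kappa(x)(w\circ y).
\end{equation}
The left side is a symmetric matrix in $\V+\nu^2\V$. If a matrix $b$ anticommutes with $\V$, then $\tr(bx_1x_2x_3)=0$ for all $x_i\in\V$, by cyclicity of the trace. This applies to the values of $\kappa$ and of $\nu^2\kappa$. So the right side of~\eqref{eq:gauss} is orthogonal to the left side, and both vanish.

\emph{Step 3: Finding the center.} Let $e_1$ be any minimal tripotent, and take $e_2,z$ from Lemma~\ref{lem:peirce}(i). The right side of~\eqref{eq:gauss} with $w=e_1$ and $x=y=e_2$ gives $\kappa(e_1)e_2^2=0$. The kernel of $\kappa(e_1)$ is $\V$-invariant, so $\kappa(e_1)=0$ by Lemma~\ref{lem:peirce}(iv). Hence $\kappa=0$.

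Next, $s=e_1-e_2$ anticommutes with $z$, and $[[s,z],z]=4s$. The left side of~\eqref{eq:gauss} gives $\nu^2s=\mathcal R(s,z)z\in\V$. Since $\nu^2$ commutes with $\V$, we have $\nu^2e_i\in E_{ii}^+$, and~\eqref{eq:minimal} yields $\nu^2e_1=ce_1$ for a scalar $c$. Lemma~\ref{lem:peirce}(iv), applied to the kernel of $\nu^2-cI$, gives $\nu^2=cI$. Thus $d\nu(w)=cw$ and $d(\nu^2)(w)=c(w\nu+\nu w)=0$, so $c\ge0$ is constant.

If $c=0$, then $h=0$ and $\M$ is locally affine. If $c>0$, then $X-\nu/c$ is a constant matrix $C$. Undoing the dilation, we find that $m=n$ and that $\sqrt c\,(X-C)$ is orthogonal. After a translation, a scaling, and an orthogonal change of basis, we may assume that $\M\subseteq O(n)$, $X_0=I$, and $h(x,x)=xX^\top x$. From now on let $\V=T_I\M$, a space of skew-symmetric $n\times n$ matrices. The geodesic equation $X''=X'X^\top X'$ is solved by $\exp(tx)$, so $\M$ coincides near $I$ with the image under $\exp$ of a neighborhood of $0$ in $\V$.

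\emph{Step 4: Passing to an associative algebra.} We use the following theorem of Bunce and Timoney~\cite{bt}. Let $E$ be a complex space of matrices closed under $xy^*z+zy^*x$. Suppose that $E$ has no triple homomorphism onto a Hilbert space of dimension greater than two or onto a spin factor of dimension greater than four. Then $E$ contains $x_1x_2^*x_3\cdots x_{2j+1}+x_{2j+1}\cdots x_3x_2^*x_1$ for all $j$ and all $x_i\in E$.

Take $E=\V+i\V$. A nonzero triple homomorphism is injective on $\V$ by Lemma~\ref{lem:peirce}(v), so its image contains three orthogonal nonzero tripotents. A Hilbert space admits only one and a spin factor only two, so the theorem applies. Since $\V$ is real and skew-symmetric, it follows that $w-w^\top\in\V$ for every product $w$ of an odd number of elements of $\V$.

Let $\A$ be the real algebra generated by $\widetilde\V=\{\diag(x,-x):x\in\V\}$. It is closed under transposition, and it contains $I$ because the support is full. Exchanging the two blocks defines an involutive $*$-automorphism $\sigma$, whose $(-1)$-eigenspace is spanned by the odd products. We conclude that
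\begin{equation}\label{eq:odd}
\widetilde\V=\{a\in\A:a^\top=-a,\ \sigma(a)=-a\}.
\end{equation}

\emph{Step 5: The ten cases.} As a $*$-algebra, $\A$ is a direct sum of algebras $\KK^{d\times d}$ with $\KK\in\{\RR,\CC,\HH\}$. Its representation on the first block is an orthogonal sum of standard representations. By~\eqref{eq:odd}, a nontrivial central projection fixed by $\sigma$ would split $\widetilde\V$, and hence $\V$, into disjoint parts. So either $\sigma$ exchanges two simple summands that make up $\A$, or $\A$ is simple.

In the first case, $\widetilde\V\cong\{(b,-b):b\in\KK^{d\times d},\ b^*=-b\}$. Exponentiating gives~\eqref{eq:model} for the three groups in the first row of Table~\ref{tab:ten}.

In the second case, the Skolem--Noether theorem shows that $\sigma$ is conjugation by an isometry $J$ of $\KK^d$ with $J^2=\pm I$. The map $J$ is $\KK$-linear, or possibly conjugate-linear if $\KK=\CC$. In the complex linear case we can rescale it so that $J^2=I$. By~\eqref{eq:odd}, $\V$ consists of the matrices $\diag(b,\dots,b)$ with $b^*=-b$ and $bJ=-Jb$. The maps
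\[
\exp(b)J=\exp(b/2)\,J\exp(-b/2)
\]
fill a neighborhood of $J$ in its conjugacy class under the unitary group of $\KK^d$. For linear $J$ with $J^2=I$, this gives the three Grassmannians. For linear $J$ with $J^2=-I$, it gives the two families with $Y^*=-Y$. For conjugate-linear $J$, write $\exp(b)J$ as $v\mapsto Y\overline v$. Then $Y$ is unitary with $Y\overline Y=\pm I$, which gives the last two families. In each case $\exp(b)$ differs from $Y$ by a constant orthogonal right factor, and we obtain~\eqref{eq:model}.

\emph{Step 6: From local to global.} Each local model is a closed connected real-analytic submanifold. Two such submanifolds that share a nonempty open subset coincide. The model is therefore locally constant on $\M$, and hence constant.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:split} and Corollary~\ref{cor:compact}}\label{app:split}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
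\emph{Step 1: The mixed second fundamental form vanishes.} We again use dilations. Let $e_1$ be a minimal tripotent in a component of spectral rank at least two, and take $e_2,z$ from Lemma~\ref{lem:peirce}(i). Put $u=e_1+e_2$ and $q=I-u^2$. Every $y\in\operatorname{span}(e_1,e_2,z)$ commutes with $u$ and satisfies $qy=0$. Let $D=h(w,\cdot)$ for any tangent vector $w$. Apply~\eqref{eq:der} at $u+ty$, multiply on the left by $q$, and take the coefficient of $t$:
\[
3q\,Dy=q(Dy)u^2+2q(Du)uy.
\]
Multiplying on the right by $q$ shows that $q(Dy)q=0$, so $q\,Dy=q(Du)uy$. Using this in both arguments of $h$ gives
\[
q\,h(x,y)=q\,h(u,u)\,xy\qquad\bigl(x,y\in\operatorname{span}(e_1,e_2,z)\bigr).
\]
The elements $e_1-e_2$ and $z$ anticommute and are invertible on $\ran u$. The symmetry of $h$ therefore forces $q\,h(u,u)u^2=0$, and so $q\,h(e_1,e_1)=0$.

Now let $f$ be a tripotent in another component. Then $f=qf$, so $h(e_1,e_1)f=0$. With $p_1=e_1^2$, the third identity in~\eqref{eq:der2} gives $p_1h(e_1,f)=0$. The first identity, for $D=h(f,\cdot)$, gives $(I-p_1)h(e_1,f)(I-p_1)=0$. Thus $h(e_1,f)=0$, and $h(\V_i,\V_j)=0$ for $i\ne j$.

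\emph{Step 2: Product coordinates.} By Lemma~\ref{lem:transport}, holonomy permutes the finitely many components. On a simply connected neighborhood the holonomy group is connected, so it fixes each of them. The $\V_i$ thus extend to parallel distributions, and the local de Rham theorem gives product coordinates $(u_0,\dots,u_k)$. By Step~1, the mixed second derivatives of the embedding vanish, so it has the form $\sum_iX_i(u_i)$.

The coordinates vary independently. Hence, for $i\ne j$, every tangent vector of $X_i$ at any point is disjoint from every tangent vector of $X_j$ at any point. After a translation, the maps $X_i$ therefore take values in mutually disjoint subspaces. These occupy separate diagonal blocks in suitable orthonormal bases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Apply Theorem~\ref{thm:ten} to each factor in Theorem~\ref{thm:split}. The resulting local product model is constant on $\M$, as in Step~6 of Appendix~\ref{app:ten}. If $\M$ is compact, it is open and closed in this connected model, so it equals the model. Affine factors are then impossible.
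\end{proof}

\end{document}
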